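# Goodness-of-fit tests of coarse structural nested mean models under latent double robustness, with application to staggered treatment initiation

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust goodness-of-fit test for coarse structural nested mean models uses overidentification restrictions derived from no unmeasured confounding and one correct nuisance model. We ask which causal hypothesis these restrictions test. They survive a form of unmeasured confounding that we call latent double robustness: in each month, each patient follows either the treatment initiation model or the outcome model, and the choice is not recorded. We prove a converse for any number of months. With bounded outcomes, overlap and nondegenerate variances, every distribution that satisfies the restrictions arises in this way, provided the outcome model is within a fixed distance of the observed regression. Profiling out all parameters gives a test with finite-sample level under this hypothesis. For a linear outcome model and a logistic initiation model, with a single initiation month, small effect modification by a binary covariate can be undetectable, and by other covariates has detection rate $n^{-1/4}$. Staggered initiation changes this. If effects are linear and the outcome model is affine in duration, it identifies effects at interior months under a time-homogeneous initiation model and a support condition. It restores the rate $n^{-1/2}$ when that model uses only finitely many baseline strata.

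## 1 Introduction

Coarse structural nested mean models describe the effect of starting treatment at a given time in the presence of time-dependent confounding (Robins, 1998; Lok & DeGruttola, 2012). A correct treatment effect model yields more unbiased estimating equations than it has parameters. Yang & Lok (2015) turned the surplus into a goodness-of-fit test in the manner of Sargan (1958) and Hansen (1982). Their test requires no unmeasured confounding, and either a correct treatment initiation model or a correct outcome regression model. These assumptions imply the restrictions, but are much stronger than the restrictions. It is natural to ask for a causal hypothesis whose observable content is the restrictions themselves.

Existing extensions of double robustness (Robins & Rotnitzky, 2001) do not answer this question. Molina et al. (2017) and Luedtke et al. (2017) let the correct model change over time, but not between patients. Recent optimal error bounds (Gu et al., 2026; Gu, 2026) and specification tests (Escanciano, 2026) involve the overall errors of the nuisance models, and give no consistency or level guarantee when both are wrong by a fixed amount. Lewbel et al. (2023) use overidentification to weight two competing models, one of which holds in the whole population. Shahn et al. (2022) allow unmeasured confounding in structural nested mean models, under parallel trends.

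This article identifies such a hypothesis. Because the bias of the estimating functions is a product, it vanishes when each patient follows one of the two nuisance models, even if an unrecorded variable decides which. That observation is elementary. Our main contribution is the converse: near the outcome model, this hypothesis has no further testable implication. Results of this kind are known for instrument validity (Kitagawa, 2015), but we know of none for doubly robust restrictions. The converse determines exactly which small departures from a linear effect model can be detected when a linear outcome model is correct. We then show that patients who start treatment later can identify effects that a single treatment decision cannot. All proofs are in the Supplementary Material below.

## 2 Motivating problem and basic setup

### 2.1 The motivating problem

Some physicians may start antiretroviral treatment according to the recorded CD4 count, in patients whose prognosis depends on unrecorded factors. Others may use unrecorded information, in patients whose prognosis is well described by the recorded data. A cohort containing both groups is confounded.

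For example, take one treatment decision, no treatment effect and two equally common groups. The first starts treatment with probability $p=1/2$ and has mean outcome $1$. The second starts with probability $3/4$ and has mean outcome $u=0$. Treated and untreated patients then have means $2/5$ and $2/3$. Nevertheless $E\{(Y-u)(A-p)\}=0$, where $A$ indicates treatment and $Y$ is the outcome. Maximum likelihood and least squares do not recover $p$ and $u$, so they cannot be used to fit the nuisance models here.

### 2.2 Notation

We observe $n$ independent patient records with distribution $P$, without censoring. For $m=0,\ldots,K$, the covariate vector $L_m$ includes the outcome $Y_m$, and $L_{K+1}=Y_{K+1}$. Treatment starts at $T\in\{0,\ldots,K,\infty\}$ and is never stopped. Write
$$
A_m=1(T=m),\qquad R_m=1(T\ge m),\qquad X_m=(m,\bar L_m),
$$
where overbars denote histories. Let $E_m=E(\cdot\mid X_m,T\ge m)$ and $\pi_m=E_m(A_m)$. A history is *open* if treatment can start there, for example because a visit takes place. Otherwise it is *closed*, and $\pi_m=0$. The outcome without treatment is $Y_k^{(\infty)}$, which equals $Y_k$ if $T\ge k$.

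Effects of starting at month $m$ are modelled for $k$ in a nonempty set $\mathcal K_m\subset\{m+1,\ldots,K+1\}$. We require that $k\in\mathcal K_m$ and $m<j<k$ imply $k\in\mathcal K_j$. Yang & Lok (2015) take $K=23$ and $\max(m+1,12)\le k\le\min(m+12,24)$. We write $Y_{(m)}=(Y_k)_{k\in\mathcal K_m}$, and similarly for other vectors.

### 2.3 The working models

The treatment effect model is $\gamma_\psi^k(X_m)$, the outcome model is $u_\xi^k(X_m)$, and the initiation model is $p_\theta(X_m)$. Put $\tau=(\psi,\xi,\theta)$ and
$$
H_\psi^k=Y_k-\gamma_\psi^k(X_T),
$$
where the last term is zero if $T\ge k$. When $\tau$ is fixed we write $H^k$, $u_m^k$ and $p_m$, and $u_m=(u_m^k)_{k\in\mathcal K_m}$. Condition (C1) is assumed throughout. We call $P$ *regular* if it satisfies (C2).

**(C1)** The parameters range over a product of compact Euclidean sets. The outcomes and working functions are bounded by a known $B$, and the working functions are $B$-Lipschitz in their parameters. For some $c>0$, $c\le p_\theta\le1-c$ at open histories. At closed histories $p_\theta=0$.

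**(C2)** At open histories, $c\le\pi_m\le1-c$ and $\operatorname{var}(Y_{(m)}\mid X_m,T=m)\succeq cI$. At all histories, $\operatorname{var}(Y_{m+1}\mid X_m,T>m)\ge c$.

### 2.4 Latent double robustness

We say that $P$ is *latently doubly robust* with parameter $\tau$ if it is the marginal of a distribution that also contains the $Y_k^{(\infty)}$ and unrecorded real variables $U_m$, with the following properties. Let $\mathcal F_m=\sigma(\bar L_m,\bar U_m)$. For each $m$, given $T\ge m$:

**(L1)** $Y_k^{(\infty)}$ is independent of $A_m$ given $\mathcal F_m$, for $k\in\mathcal K_m$.

**(L2)** $E(Y_k-Y_k^{(\infty)}\mid\mathcal F_m,T=m)=\gamma_\psi^k(X_m)$, for $k\in\mathcal K_m$.

**(L3)** Almost surely, either $\operatorname{pr}(A_m=1\mid\mathcal F_m)=p_m$ or $E(Y_{(m)}^{(\infty)}\mid\mathcal F_m)=u_m$.

Which statement in (L3) holds may depend on the patient and the month in any way. Our null hypothesis $\mathcal H_0$ is that $P$ is latently doubly robust for some $\tau$. The null hypothesis of Yang & Lok (2015) is the case with no $U_m$ and with the same statement in (L3) holding everywhere. A test is *valid* if it has level $\alpha$ over $\mathcal H_0$.

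### 2.5 The overidentification restrictions

Define
$$
g_m=R_m(H_{(m)}-u_m)(A_m-p_m),\qquad \rho_m=E_m(g_m).
$$
The estimating functions of Yang & Lok (2015) are $\sum_m q_m(X_m)^{\mathrm T}g_m$, for bounded functions $q_m$. They are all unbiased if and only if
$$
\rho_m=0\qquad(m=0,\ldots,K).\tag{1}
$$
At closed histories $g_m=0$. At open histories let
$$
e_m=E(H_{(m)}-u_m\mid X_m,T>m),\qquad r_m=\frac{p_m(1-\pi_m)}{\pi_m(1-p_m)}.
$$
Thus $e_m$ is the error of the outcome model among patients who do not start at $m$, and $r_m$ is the odds ratio between the working and the observed initiation probabilities. Then
$$
\rho_m=\pi_m(1-p_m)\{E(H_{(m)}-u_m\mid X_m,T=m)-r_me_m\}.\tag{2}
$$

## 3 Testable implications of latent double robustness

**Theorem 1 (Testable implications).** *There are constants $\epsilon>0$ and $C$, depending only on $K$, $B$ and $c$, such that the following hold for every $\tau$.*

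*(i) If $P$ is latently doubly robust with parameter $\tau$, then (1) holds.*

*(ii) If $P$ is regular, (1) holds, and $|e_m|\le\epsilon$ at all open histories, then $P$ is latently doubly robust with parameter $\tau$. The $U_m$ can be taken to be binary.*

*(iii) If $P$ is regular, and $|e_m|\le\epsilon$ and $|\rho_m|\le\epsilon$ at all open histories, then some $P'\in\mathcal H_0$ has chi-squared divergence*
$$
E_P\{(dP'/dP-1)^2\}\le C\sum_mE_P(R_m|\rho_m|^2).
$$

The initiation model need not be close to $\pi_m$ in (ii) or (iii).

To prove (ii), we split the patients at risk in month $m$ into two types. One type must have the modelled initiation probability, and the other must have the modelled mean at every horizon. The difficulty is that both types must still satisfy all later restrictions, so that they can be split again. We meet these constraints by reweighting the outcomes of later initiators. An augmented inverse probability identity shows that this reweighting does not disturb the means we are trying to set.

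**Remark 1 (Distant outcome models).** Some condition on $e_m$ is needed. Suppose only month $0$ is open and $P$ is regular. Then $P$ is latently doubly robust with parameter $\tau$ if and only if (1) and the following trimming condition hold. Where $r_0\le1$, some fraction $1-r_0$ of the initiators has mean $H_{(0)}$ equal to $u_0$. Where $r_0>1$, the same is true of some fraction $1-1/r_0$ of the non-initiators. Fractions are defined by weights in $[0,1]$, as in Horowitz & Manski (1995).

One might prefer to assume no unmeasured confounding, and only to let the correct nuisance model vary with the recorded history. The next result shows that this need not permit any better test.

**Corollary 1 (Recorded subgroups).** *Append to each $L_m$ a covariate $N_m\in[0,1)$ that the working models do not use. Suppose a test has level $\alpha$ whenever (L1)–(L3) hold for the enlarged record with no unrecorded variables. Then it has level $\alpha$ at every $P\in\mathcal H_0$ enlarged by independent uniform $N_m$.*

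## 4 Goodness-of-fit test

We use the restrictions to fit the nuisance models as well as the effect model. Choose a finite or infinite list of uniformly bounded instruments $q^{1},q^{2},\ldots$, and define
$$
G_\tau=\Big(2^{-i}\sum_mq_m^{i}(X_m)^{\mathrm T}g_m\Big)_{i\ge1},\qquad GOF=\inf_\tau n|P_nG_\tau|^2.
$$
Here $P_n$ is the empirical mean and $|\cdot|$ is the Euclidean norm. Let $M$ be a known bound on $|G_\tau|$. We reject when
$$
GOF>M^2[1+\{2\log(1/\alpha)\}^{1/2}]^2.\tag{3}
$$
The list is *complete* if, for each $m$ and each coordinate of $g_m$, it contains the indicators of a countable $\pi$-system that includes the whole space and generates $\sigma(X_m)$.

**Theorem 2 (Goodness-of-fit test).** *The test (3) is valid for every $n$. For each $\beta>0$ there is a constant $C_\beta$, not depending on $n$ or $P$, such that its power is at least $1-\beta$ when $\inf_\tau|PG_\tau|\ge C_\beta n^{-1/2}$. With a complete list, it is consistent against every $P$ for which (1) has no solution $\tau$.*

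**Remark 2 (Calibration).** Minimizing over nuisance parameters that may be unidentified is the projection method of Stock & Wright (2000). The critical value in (3) is conservative. With $\nu$ instruments, one may instead minimize the continuously updated criterion over $\tau$ and use a $\chi^2(\nu)$ quantile. The minimum is at most the value at the true parameter, so the asymptotic level is at most $\alpha$ at each null distribution where $G_\tau$ has nonsingular variance.

We next determine which departures can be detected. Suppose $\gamma_\psi$ and $u_\xi$ are linear in their parameters. Let $P_0$ be regular, with outcomes bounded by $B/2$. Assume that under $P_0$ there is no unmeasured confounding, and that the effect and outcome models are correct at an interior point $(\psi_0,\xi_0)$. The initiation model may be wrong.

For a bounded function $\delta^k(X_m)$, obtain $P_t$ by adding $t\delta^k(X_T)$ to $Y_k$ for $k\in\mathcal K_T$. Define
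$$
(\mathcal N\delta)^k(X_m)=E\{1(T<k)\delta^k(X_T)\mid X_m,T>m\}.
$$

**Theorem 3 (Detectable departures).** *In this setting, consider the equation*
$$
(I-r_m\mathcal N)(\delta-\gamma_a)=(1-r_m)u_{a'}\quad\text{at almost all open histories},\tag{4}
$$
*in unrestricted vectors $a,a'$ and in $\theta$, which enters through $r_m$.*

*(i) If (4) has a solution, then $P_t\in\mathcal H_0$ for all small $t$. No valid test has power above $\alpha$ against $P_t$, at any sample size.*

*(ii) If it has none, then (3) with a complete list is consistent against $P_t$ for every small $t\ne0$.*

*(iii) In either case, no valid test has asymptotic power above $\alpha$ along a sequence with $nt^2\to0$.*

## 5 Power with a single initiation month

Let month $0$ be the only open month, and let $\mathcal K_0$ contain two consecutive months $k_0$ and $k_0+1$. For a bounded scalar baseline covariate $Z$ and a bounded vector function $f$, take
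$$
\gamma_\psi^k=\psi k,\qquad u_\xi^k=\xi_1^{\mathrm T}f(X_0)+\xi_2k,\qquad\operatorname{logit}p_\theta=\theta_1+\theta_2Z.
$$
Let $P_0$ be as in Section 4, and suppose also that $\pi_0=p_{\theta_0}$ for an interior $\theta_0$. We test for effect modification by $Z$, so $\delta^k=Zk$.

**Theorem 4 (Single initiation month).**

*(i) If $Z\in\{0,1\}$, then $P_t\in\mathcal H_0$ for all small $t$.*

*(ii) Suppose $Z$ has at least three support points and $t\to0$. If $nt^4\to0$, no valid test has asymptotic power above $\alpha$. If $nt^4\to\infty$, the power of (3) tends to one, provided its list gives the functions $Z^i(g_0^{k_0+1}-g_0^{k_0})$ for $i=0,1,2$.*

In case (i), the same data have two explanations. In one, the effect depends on $Z$, there is no unmeasured confounding, and both nuisance models are correct. In the other, the effect is homogeneous and every patient follows one of the nuisance models. A test that is consistent under the first explanation rejects a correct effect model under the second.

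## 6 Application to staggered treatment initiation

Now let every history be open, and let $Z$ be a vector of baseline covariates. Suppose that
$$
\gamma_\psi^k(X_m)=(k-m)b_\psi(m,Z),\qquad u_\xi^k(X_m)\text{ is affine in }k.\tag{5}
$$
The null effect models of Yang & Lok (2015) have this form. So do their alternatives directed at gender, age and injection drug use, and the outcome model in their simulations.

For a function $b$ bounded by $B$, let $\mathcal H(b)$ contain the distributions with $c\le\pi_m\le1-c$ that satisfy (L1)–(L3) for some $(\xi_0,\theta_0)$, with true effect $(k-m)b(m,Z)$. These distributions may be confounded, and neither nuisance model need be correct given the recorded history.

Let $\mathcal J$ be the set of months $j\ge3$ with $\{j-1,j,j+1\}\subset\mathcal K_{j-3}$, assumed nonempty. In the design of Yang & Lok (2015), $\mathcal J=\{13,\ldots,23\}$. Define
$$
d(b,\psi)=\max_{j\in\mathcal J}\operatorname*{ess\,sup}|b(j,Z)-b_\psi(j,Z)|,
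$$
$$
\kappa=\max_{j\in\mathcal J}E\big\{R_{j-2}\,\big|E_{j-2}\big(Y^{(\infty)}_{j+1}-2Y^{(\infty)}_j+Y^{(\infty)}_{j-1}\big)\big|\big\}.
$$
If $b$ and $b_\psi$ are polynomials in $m$ of degree less than $|\mathcal J|$, then $d(b,\psi)=0$ makes them equal at all months. The curvature $\kappa$ is zero when the outcome model is correct in the usual sense.

**Theorem 5 (Staggered initiation).** *Assume (5), and let $P\in\mathcal H(b)$.*

*(i) Suppose $p_\theta(X_m)=p_\theta(Z,V_m)$, where $V_m$ is a subvector of $L_m$, and the function is continuous in $V_m$ and the same in all months. Suppose that, for each $j\in\mathcal J$ and almost every $Z$, the support of $V_{j-3}$ given $Z$ and $T\ge j-3$ is connected and contains the support of $V_{j-2}$ given $Z$ and $T\ge j-2$. Then every solution of (1) has $d(b,\psi)=0$. Hence (3) with a complete list is consistent whenever $d(b,\psi)>0$ for all $\psi$.*

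*For the remaining parts, let $Z$ take finitely many values, each with probability at least $c$. Let the list give the functions $1(Z=z)(g_m^{j+1}-2g_m^j+g_m^{j-1})$ for all $z$, all $j\in\mathcal J$ and $m=j-3,j-2$. The constants $C_\beta$ do not depend on $n$, $b$ or $P$.*

*(ii) If $p_\theta$ depends only on $Z$, the power is at least $1-\beta$ whenever $\inf_\psi d(b,\psi)\ge C_\beta n^{-1/2}$.*

*(iii) For any initiation model, the power is at least $1-\beta$ whenever $\inf_\psi d(b,\psi)\ge C_\beta(n^{-1/2}+\kappa)$.*

The rate $n^{-1/2}$ cannot be improved, by Theorem 3(iii). With $Z$ finite-valued, part (ii) covers the models of Section 5 once $k$ is replaced by the duration $k-m$. The undetectable departure and the $n^{-1/4}$ departure then both become detectable at rate $n^{-1/2}$.

The key step is that a wrong effect at month $j$ leaves a kink in $H_\psi^k$ at $k=j$. This kink appears in the restrictions of all earlier months. A wrong initiation model could absorb it in one month, but a maximum principle shows that the same model cannot absorb it in two consecutive months. The use of treatment timing against unmeasured confounding is in the spirit of Abbring & van den Berg (2003), who study mixed proportional hazards models.

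**Remark 3 (Identification).** The identification argument for (i) does not use the finite dimension of the models. It applies to any bounded outcome function affine in $k$, and to any continuous time-homogeneous initiation probability in $[c,1-c]$. The analyst never needs to know which patients follow which function.

## 7 Discussion

Near the outcome model, the doubly robust restrictions are the observable content of a model that permits unmeasured confounding. This limits what can be concluded from satisfying them. It also gives them a use beyond model checking. With staggered initiation, and under the conditions of Theorem 5, they identify treatment effects when no single nuisance model describes the cohort.

Several limitations remain. For more than one initiation month, we have not characterized the additional inequalities that arise far from the outcome model. Theorem 5(i) gives no rate, and it excludes initiation models with a term for month; those are covered only by part (iii). The outcome model in the data analysis of Yang & Lok (2015) contains a square root of duration and so falls outside (5). We have not treated censoring, and we report no simulation or data analysis.

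## Supplementary material

Below, $C$ denotes a constant that may change from line to line.

### S1 Two lemmas

Fix $\tau$. In both lemmas, the histories from month $m$ onwards may include variables adjoined at earlier months, and (C2) is needed only from month $m$ onwards. Let $\mathcal G$ be generated by those variables, $T$ and $\bar L_{T\wedge(K+1)}$.

**Lemma 1 (Correction).** *Let $P$ be regular and $h$ a bounded function of the record. There is a function $\mathcal C_mh$, vanishing when $T<m$, such that $E(\mathcal C_mh\mid\mathcal G)=0$ and*
$$
E_j\{(h+\mathcal C_mh)g_j\}=0\qquad(j\ge m).
$$
*Moreover, $\|\mathcal C_mh\|_s\le C\max_{j\ge m}\|R_jE_j(hg_j)\|_s$ in $L^s(P)$, for $s=2,\infty$.*

*Proof.* At open histories put
$$
\eta_j=A_j\operatorname{var}(Y_{(j)}\mid X_j,T=j)^{-1}\{Y_{(j)}-E(Y_{(j)}\mid X_j,T=j)\},
$$
and at closed histories put $\eta_j=0$. Then $\eta_j$ is bounded and $E(\eta_j\mid\mathcal G)=0$.

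On $\{T=j\}$, $H_{(j)}$ differs from $Y_{(j)}$ by a function of $X_j$. Hence $E_j(g_j\eta_j^{\mathrm T})=\pi_j(1-p_j)I$. Also $g_j\eta_i^{\mathrm T}=0$ for $i<j$, because $A_iR_j=0$.

For $j=K,K-1,\ldots,m$, define at open histories
$$
w_j=-\frac{1}{\pi_j(1-p_j)}E_j\Big\{\Big(h+\sum_{i>j}w_i^{\mathrm T}\eta_i\Big)g_j\Big\},
$$
and set $w_j=0$ at closed histories. The function $\mathcal C_mh=\sum_{j\ge m}w_j^{\mathrm T}\eta_j$ satisfies the stated equations. Finally,
$$
|w_j|\le C|E_j(hg_j)|+C\sum_{i>j}E_j(R_i|w_i|).
$$
Backward induction and Jensen's inequality give the norm bounds. ∎

**Lemma 2 (Splitting).** *Let $P$ be regular, with $\rho_j=0$ and $|e_j|\le\epsilon$ at open histories for all $j\ge m$. If $\epsilon$ is small enough, a binary $U_m$ can be adjoined with the following properties.*

*(a) Given $X_m$, $U_m$ and $T\ge m$, the mean of $H_{(m)}$ does not depend on $A_m$. If $U_m=1$, the initiation probability is $p_m$. If $U_m=0$, the mean of $H_{(m)}$ is $u_m$.*

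*(b) When $U_m$ is added to the later histories, $\rho_j=0$ still holds for $j>m$. For those $j$, the quantities $\pi_j$, $e_j$ and the variances in (C2) change by at most $C\epsilon$.*

*Proof.* Set $U_m=1$ if $T<m$ or $X_m$ is closed. For the remaining patients we construct a function $W$ of the record, and draw $U_m$ as a Bernoulli variable with mean $W$.

*Step 1: an identity.* For $j\ge m$ and $k\in\mathcal K_m$, set $u_k^k=Y_k$ and
$$
\omega_j=\frac{1(T>j)}{\prod_{i=m+1}^j(1-p_i)},\qquad\Psi^k=\sum_{j=m}^{k-1}\omega_j(u_{j+1}^k-u_j^k).
$$
Each $\Psi^k$ is bounded and $\mathcal G$-measurable. For $m<j<k$,
$$
\omega_{j-1}(H^k-u_j^k)=\omega_j(H^k-u_j^k)+\frac{\omega_{j-1}}{1-p_j}g_j^k.
$$
Also $H^k=Y_k$ when $T\ge k$. Telescoping, as for augmented inverse probability weighting (Bang & Robins, 2005), gives
$$
1(T>m)(H^k-u_m^k)=\Psi^k+\sum_{j=m+1}^{k-1}\frac{\omega_{j-1}}{1-p_j}g_j^k.\tag{6}
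$$
Since the later restrictions hold, $E(\Psi\mid X_m,T>m)=e_m$.

*Step 2: nondegeneracy.* Let $\Omega=\operatorname{var}(\Psi\mid X_m,T>m)$. The variables $\Psi^{k'}$ with $k'<k$, together with $\omega_{k-1}$ and $\Psi^k-\omega_{k-1}Y_k$, are functions of $X_{k-1}$ and $\min(T,k)$. Moreover $\omega_{k-1}\ge1(T\ge k)$.

By (C2), the residual variance of $\Psi^k$ after regression on the earlier coordinates is therefore at least
$$
c\operatorname{pr}(T\ge k\mid X_m,T>m)\ge c^{K+1}.
$$
The determinant of $\Omega$ is the product of these residual variances, and its entries are bounded. Hence $\|\Omega^{-1}\|\le C$.

*Step 3: the weight.* Let $w=\pi_m(1-p_m)/2$, and define
$$
W_0=A_m\,p_m(1-\pi_m)/2+(1-A_m)w,
$$
$$
\phi=1(T>m)(1-w)\,e_m^{\mathrm T}\Omega^{-1}(\Psi-e_m),
$$
$$
W=W_0+\phi+\mathcal C_m(W_0+\phi).
$$
We have $|\phi|\le C\epsilon$. For $j>m$, $E_j(W_0g_j)=w\rho_j=0$. By (2), the mean of $H_{(m)}-u_m$ among initiators is $r_me_m$, so $|E_m(W_0g_m)|\le C\epsilon$.

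Lemma 1 now gives $|W-W_0|\le C\epsilon$. Since $c^2/2\le W_0\le1/2$, we have $c^2/4\le W\le3/4$ for small $\epsilon$. Lemma 1 also gives
$$
E_j(Wg_j)=E_j\{(1-W)g_j\}=0\qquad(j\ge m).\tag{7}
$$
Thus both types satisfy the restrictions at month $m$ and at all later months.

*Step 4: the two types.* The function $W-W_0$ has mean zero given $X_m$ and $A_m$. Therefore
$$
E_m(WA_m)=\tfrac12\pi_m(1-\pi_m)p_m,\qquad E_m\{W(1-A_m)\}=\tfrac12\pi_m(1-\pi_m)(1-p_m).
$$
So patients with $U_m=1$ initiate with probability $p_m$. For them, (2) and (7) show that initiators and non-initiators have the same mean of $H_{(m)}$.

Next use (6), (7) and the orthogonality of the correction to $\mathcal G$:
$$
\begin{aligned}
E\{(1-W)(H_{(m)}-u_m)\mid X_m,T>m\}&=E\{(1-w-\phi)\Psi\mid X_m,T>m\}\\
&=(1-w)e_m-(1-w)e_m=0.
\end{aligned}
$$
So non-initiators with $U_m=0$ have mean $u_m$. By (2) and (7), initiators with $U_m=0$ have the same mean. This proves (a).

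For $j>m$, further conditioning on $U_m$ multiplies the distribution given $X_j$ and $T\ge j$ by $W/E_j(W)$ or by $(1-W)/E_j(1-W)$. On $\{T>m\}$ we have $W=w+O(\epsilon)$, so both densities are $1+O(\epsilon)$ uniformly. Together with (7), this proves (b). ∎

### S2 Proof of Theorem 1

(i) On $\{T\ge m\}$,
$$
H^k-Y_k^{(\infty)}=\sum_{j=m}^{k-1}A_j\{Y_k-Y_k^{(\infty)}-\gamma_\psi^k(X_j)\}.
$$
By (L2), this has mean zero given $X_m$ and $A_m$. We may therefore replace $H^k$ by $Y_k^{(\infty)}$ in $\rho_m$. By (L1), the mean of $(Y_k^{(\infty)}-u_m^k)(A_m-p_m)$ given $\mathcal F_m$ and $T\ge m$ is the product of the two conditional means. One factor vanishes by (L3).

(ii) Apply Lemma 2 for $m=0,\ldots,K$, adding each $U_m$ to the later histories. Each application multiplies the bound on the $e_j$ by at most a constant. If the initial $\epsilon$ is small enough, (C2) holds throughout with $c/2$ in place of $c$. Adjoining a later variable does not alter the joint distribution of the record and the earlier ones. Hence property (a) holds at every month, with the history $\mathcal F_m$.

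It remains to construct the counterfactuals, for which we use the g-formula (Robins, 1986). For a patient with $T=m$, generate an untreated continuation from $\mathcal F_m$. Use successively the conditional distributions of $(L_{j+1},U_{j+1})$ given $\mathcal F_j$ and $T>j$, for $j\ge m$, with fresh randomness. Let $Y_k^{(\infty)}$ be the outcomes on the resulting path.

By backward induction, the untreated continuation given $\mathcal F_m$ has this same distribution for $T=m$ and for $T>m$. This is (L1).

We claim that $Y_k^{(\infty)}$ and $H^k$ have the same mean given $\mathcal F_m$, $A_m$ and $T\ge m$. Among non-initiators, the variables are equal when $m=k-1$. For smaller $m$, equality of their means among non-initiators follows from the claim at $m+1$. Neither mean depends on $A_m$, by (L1) and (a), so the claim follows by backward induction. The claim for initiators is (L2), and (a) then gives (L3).

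(iii) Set $dP'=(1+\mathcal C_01)\,dP$. By Lemma 1, $|\mathcal C_01|\le C\epsilon$, the measure $P'$ is a probability distribution, and it satisfies (1). It is regular with constant $c/2$, and its errors $e_m$ are at most $C\epsilon$. After reducing $\epsilon$, part (ii) gives $P'\in\mathcal H_0$. The divergence bound is the $L^2$ bound in Lemma 1. ∎

### S3 Proofs of Remark 1 and Corollary 1

For Remark 1, condition on $X_0$ and suppose $r_0\le1$. Consider the patients who follow the initiation model. Their share of the initiators is $r_0$ times their share of the non-initiators, and so is at most $r_0$. The remaining initiators have mean $H_{(0)}$ equal to $u_0$. Scaling down their weights gives a fraction of exactly $1-r_0$.

Conversely, give that fraction type $0$ and everyone else type $1$. Type $1$ initiates with probability $p_0$. By (2), its initiators and non-initiators both have mean $u_0+e_0$. Define the counterfactuals as in S2 for type $1$, and set $Y^{(\infty)}_k=H^k$ for type $0$. The case $r_0>1$ is symmetric.

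For Corollary 1, we hide the latent variables at a fine scale, following the device of Robins & Ritov (1997) and Shah & Peters (2020). We may take $U_m\in[0,1)$. Let the $I_m$ be independent and uniform on $\{0,\ldots,N-1\}$. For a fixed array $o_{m,i}\in[0,1)$, set
$$
N_m=\big[I_m+\{(U_m+o_{m,I_m})\bmod1\}\big]/N.
$$
Recording $N_m$ reveals $U_m$ and the irrelevant variable $I_m$. Thus (L1)–(L3) hold with nothing unrecorded, and the test has level $\alpha$.

Now average over independent uniform $o_{m,i}$. Suppose no two patients share an index $I_m$ in the same month. The fractional parts are then independent uniforms, independent of the records, exactly as for pure noise. The exceptional event has probability at most $(K+1)n^2/N$. Letting $N\to\infty$ proves the result. ∎

### S4 Proofs of Theorems 2 and 3

Under $\mathcal H_0$, Theorem 1(i) gives $PG_\tau=0$ at some $\tau$. At that parameter, $E|P_nG_\tau|\le Mn^{-1/2}$, and changing one record changes $|P_nG_\tau|$ by at most $2M/n$. The bounded differences inequality (McDiarmid, 1989) gives
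$$
\operatorname{pr}\{n^{1/2}|P_nG_\tau|>M(1+x)\}\le e^{-x^2/2}.
$$
This proves validity.

Each coordinate of $G_\tau$ is $2^{-i}$ times a bounded class that is Lipschitz in a compact Euclidean parameter. For such classes, the expected supremum of the empirical process is bounded uniformly in $n$ and $P$ (van der Vaart, 2000, Example 19.7 and Corollary 19.35). Summing over $i$ gives
$$
E\sup_\tau|(P_n-P)G_\tau|\le Cn^{-1/2}.
$$
Markov's inequality yields the power bound. For a complete list, $PG_\tau=0$ is equivalent to (1). If (1) has no solution, continuity and compactness give $\inf_\tau|PG_\tau|>0$. This proves Theorem 2.

For Theorem 3, put $h=t\delta-\gamma_{\psi-\psi_0}$ and $v=u_{\xi-\xi_0}$. Under $P_t$, equation (2) becomes
$$
e_m=\mathcal Nh-v,\qquad\rho_m=\pi_m(1-p_m)\{(I-r_m\mathcal N)h-(1-r_m)v\}.\tag{8}
$$
If $(a,a',\theta)$ solves (4), take $\tau=(\psi_0+ta,\xi_0+ta',\theta)$. Then $\rho_m=0$ and $e_m=O(t)$. Since $P_t$ is regular, Theorem 1(ii) proves (i).

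Conversely, any solution of (1) with $t\ne0$ gives a solution of (4) after division by $t$. Theorem 2 then proves (ii).

At $\tau=(\psi_0,\xi_0,\theta)$, both $e_m$ and $\rho_m$ are uniformly $O(t)$. Theorem 1(iii) gives a null distribution with chi-squared divergence $O(t^2)$ from $P_t$. For divergence $D$, the total variation distance between the $n$-fold products is at most $\{(1+D)^n-1\}^{1/2}$. This proves (iii). ∎

### S5 Proof of Theorem 4

Here $\mathcal N=0$ at month $0$. Write $\Delta$ for differences from the parameters of $P_0$, so that $r_0=\exp(\Delta\theta_1+\Delta\theta_2Z)$.

(i) Take $\Delta\theta=(0,\vartheta)$ with small $\vartheta\ne0$. Then $1-r_0=(1-e^\vartheta)Z$. Equation (4) holds with $a=0$ and $u_{a'}^k=k/(1-e^\vartheta)$. Apply Theorem 3(i).

(ii) For the lower bound, fix a small $s>0$. Take $\Delta\xi_2=s$, $\Delta\theta_2=-t/s$, and all other differences zero. By (8), $e_0^k=-sk$ and
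$$
\rho_0^k=\pi_0(1-p_0)\,k\,\{tZ-s(1-e^{-tZ/s})\}=O(t^2).
$$
Theorem 1(iii) gives a null distribution with divergence $O(t^4)$. The bound on product measures in S4 completes this part.

For the upper bound, (8) shows that the three chosen functions have means $E\{Z^i\pi_0(1-p_0)F(Z)\}$, where
$$
F(z)=tz+a+\lambda e^{\vartheta z}.
$$
Here $a=-\Delta\psi-\Delta\xi_2$, $\vartheta=\Delta\theta_2$ and $\lambda=\Delta\xi_2\,e^{\Delta\theta_1}$, all of which are bounded. Define $\chi_\vartheta(z)=(e^{\vartheta z}-1-\vartheta z)/\vartheta^2$, with $\chi_0(z)=z^2/2$. Then
$$
F(z)=(a+\lambda)+(t+\lambda\vartheta)z+\lambda\vartheta^2\chi_\vartheta(z).
$$

The function $\chi_\vartheta$ is strictly convex. A nonzero combination of $1$, $z$ and $\chi_\vartheta$ thus has at most two zeros, and elsewhere agrees in sign with some polynomial of degree at most two. Since $Z$ has at least three support points, the three moments of that combination cannot all vanish. The linear map from coefficients to moments is therefore invertible. It is continuous in $\theta$, so its inverse is uniformly bounded. Hence
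$$
|P_tG_\tau|\ge C^{-1}(|t+\lambda\vartheta|+|\lambda|\vartheta^2).
$$
If $|\lambda\vartheta|\le|t|/2$, the first term in parentheses is at least $|t|/2$. Otherwise the second is at least $t^2/(4|\lambda|)$. Thus $\inf_\tau|P_tG_\tau|\ge t^2/C$ for small $t$, and Theorem 2 applies. ∎

### S6 Proof of Theorem 5

Fix $j\in\mathcal J$. Let $S=H^{j+1}-2H^j+H^{j-1}$ be computed with the true effect $b$. For $m=j-3,j-2$, write
$$
\zeta_m=E_m(S),\qquad F_m=E_m(A_j)\ge c^4,\qquad p_m^0=p_{\theta_0}(X_m).
$$
Second differences remove the outcome model. The argument for Theorem 1(i) therefore gives $E_m\{S(A_m-p_m^0)\}=0$. At $m=j-3$ we obtain
$$
(1-p_m^0)\zeta_m=E_m(R_{m+1}\zeta_{m+1}),\qquad F_m=E_m(R_{m+1}F_{m+1}).\tag{9}
$$

Now take any $\tau$, and put $\Delta b=b(j,Z)-b_\psi(j,Z)$. The second difference of $(k-T)^+$ at $k=j$ is $A_j$. The second difference of $H_\psi$ is thus $S+A_j\Delta b$. Since $A_jA_m=0$,
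$$
\rho_m^{j+1}-2\rho_m^j+\rho_m^{j-1}=\zeta_m(p_m^0-p_m)-p_mF_m\Delta b.\tag{10}
$$

(i) Suppose $\tau$ solves (1), but $\Delta b\ne0$ with positive probability. Condition on a value of $Z$ with $\Delta b\ne0$, outside the relevant null sets. By (10),
$$
\zeta_m(p_m^0-p_m)=p_mF_m\Delta b.
$$
Since $\zeta_m$ is bounded, $|p_m^0-p_m|$ is bounded away from zero almost surely. By continuity and connectedness, $p_{\theta_0}-p_\theta$ is nonzero and has one sign on the support of $V_{j-3}$. It has the same sign on the support of $V_{j-2}$.

On these supports define the continuous function
$$
y=\frac{p_\theta(1-p_{\theta_0})}{|p_{\theta_0}-p_\theta|}.
$$
Let $y_*$ be its infimum on the support of $V_{j-3}$, so that $c^2\le y_*<\infty$. Substitute for $\zeta_m$ and $\zeta_{m+1}$ in (9), with $m=j-3$, and cancel $\Delta b$ and the common sign. This gives
$$
y(V_m)F_m=E_m\Big\{\frac{R_{m+1}F_{m+1}\,y(V_{m+1})}{1-p_{m+1}^0}\Big\}\ge\frac{y_*F_m}{1-c}.
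$$
Dividing by $F_m$ and taking the essential infimum yields $y_*\ge y_*/(1-c)$, a contradiction. Hence $d(b,\psi)=0$, and consistency follows from Theorem 2.

(ii) Fix $z$, and let $p^0$ and $p$ be the two initiation probabilities at $z$. Put $a_m=E\{1(Z=z)R_mS\}$. By (10), the chosen functions have means
$$
M_m=a_m(p^0-p)-p\,\Delta b\operatorname{pr}(Z=z,T=j).
$$
By (9), $a_{j-2}=(1-p^0)a_{j-3}$. Consequently
$$
M_{j-2}-(1-p^0)M_{j-3}=-p^0p\,\Delta b\operatorname{pr}(Z=z,T=j).
$$
The coefficient of $\Delta b$ is at least $c^{K+4}$ in absolute value. Thus $|PG_\tau|\ge d(b,\psi)/C$ for every $\tau$, and Theorem 2 applies.

(iii) Multiply (10), at $m=j-2$, by $1(Z=z)R_m$ and take expectations. As in S2, $\zeta_m$ equals the conditional mean of the second difference of $Y^{(\infty)}$. The first term is therefore at most $\kappa$ in absolute value. The second is at least $c^{K+3}|\Delta b|$ in absolute value. Thus $|PG_\tau|\ge d(b,\psi)/C-C\kappa$, and Theorem 2 applies again. ∎
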